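\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Mk}{\mathcal{M}_k}
\newcommand{\Mle}{\mathcal{M}_{\le k}}
\newcommand{\Ms}{M^\star}
\newcommand{\Ks}{K^\star}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fro}[1]{\|#1\|_{\mathrm F}}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\D}{\mathrm{D}}
\DeclareMathOperator{\tr}{tr}

\title{Polynomial-Time Recovery of Low-Rank Matrices\\ from $k(m+n-k)+1$ Gaussian Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

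\begin{document}
\maketitle

\begin{abstract}
A fixed real $m\times n$ matrix of rank $k$ is determined by $d+1$ Gaussian linear measurements, where $d=k(m+n-k)$ is the dimension of the fixed-rank manifold. The guarantees for convex and Riemannian algorithms require a multiple of $d$. We show that $d+1$ measurements suffice in polynomial time, provided that $k<m\le n$ and $k\le c_0n$ for an absolute constant $c_0>0$. For every fixed matrix of rank at most $k$ in the Frobenius unit ball, and every integer $B$ with $n\le B\le e^{c_0n}$, a randomized algorithm reaches error $2^{-B}$ with probability $1-1/B$. It uses $B^{O(1)}$ exact real operations and singular value decompositions. The singular values of the matrix are unknown and arbitrary. The algorithm follows a curve of regularized critical points, which we control by a Kac--Rice estimate that loses only a polynomial factor. With $d+L$ measurements and $C\log B\le L\le d$, a single curve suffices. For Gaussian noise of a known level in $[2^{-B},1]$, its error is then within a constant factor of that of least squares on the true tangent space.
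\end{abstract}

\noindent\textbf{Keywords:} fixed-rank matrices, matrix sensing, sample complexity, continuation methods, Kac--Rice formula, nonconvex optimization

\section{Introduction}

Matrix sensing is the problem of recovering a low-rank matrix $\Ms\in\R^{m\times n}$ from a vector $\Phi(\Ms)\in\R^N$ of linear measurements. The set $\Mk$ of matrices of rank $k$ is a manifold of dimension
\[
d=k(m+n-k),
\]
and for Gaussian $\Phi$ a fixed $\Ms\in\Mk$ is almost surely the only solution as soon as $N\ge d+1$ \cite{ENP,RSB}. This uniqueness statement comes with no efficient algorithm. Nuclear norm minimization is efficient, but for square matrices of small rank it needs about $3d$ measurements \cite{CRPW,ALMT}.

Riemannian algorithms \cite{Van,MAS,WCCL} work with exactly $d$ unknowns. In experiments, hard thresholding and Riemannian methods \cite{TW,WCCL}, as well as matrix message passing \cite{RG}, succeed with $N$ close to $d$. The convergence theory covers a different range. Dong, Gao, Huang and Gallivan \cite{DGHG} study preconditioned gradient descent on $\Mk$ through its quotient geometry (see also \cite{TMC}). Their analysis assumes the restricted positive definiteness (RPD) property at rank $2k$, with any constant below one, together with an initial point close to $\Ms$. Analyses that also supply the initial point now have the optimal dependence on the rank \cite{SZ,LH,WCXY}, but they too require a multiple of $d$. Specially designed measurements admit algebraic decoders \cite{FS}, which do not apply to a given random $\Phi$. Table~\ref{tab} summarizes the situation.

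\begin{table}[htbp]
\centering
\caption{Number of Gaussian measurements used to recover a fixed matrix of rank $k$.}\label{tab}
\begin{tabular}{l|cc|c}
\hline
Method & Measurements & Status & Reference\\ \hline
Rank minimization & $d+1$ & uniqueness only & \cite{ENP,RSB}\\
Nuclear norm ($k\ll m=n$) & about $3d$ & polynomial time & \cite{CRPW,ALMT}\\
Local methods, initialized & a multiple of $d$ & convergence proved & \cite{SZ,LH,WCXY}\\
Thresholding, message passing & close to $d$ & experiments & \cite{TW,WCCL,RG}\\
Continuation ($k\le c_0\max(m,n)$) & $d+1$ & polynomial time & Theorem~\ref{thm:main}\\ \hline
\end{tabular}
\end{table}

In this paper we ask whether the dimension of $\Mk$ is also the threshold for efficient recovery. There are two difficulties. First, the RPD property is false at this threshold. If $2\le k\le m/2$, the matrices supported on $2k$ given rows form a space of dimension $2kn>d+1$, so one of them lies in $\ker\Phi$. Second, Gaussian concentration in dimension $d$ typically has errors of order $\sqrt d$, whereas we have one measurement to spare.

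\subsection{Contributions}

Our results concern a fixed matrix with $\fro{\Ms}\le1$ and rank at most $k\le c_0\max(m,n)$, Gaussian measurements, and exact real arithmetic.

First, we prove that $d+1$ noiseless measurements suffice in polynomial time (Theorem~\ref{thm:main}). The first $d$ measurements yield a list of polynomially many candidates, and the last one selects among them. The condition number of $\Ms$ affects neither the number of measurements nor the bound on the running time.

Second, we prove that a logarithmic excess of measurements makes the list unnecessary and gives stability under Gaussian noise (Theorem~\ref{thm:noise}).

The main tool is a bound on the expected length of a curve of critical points (Proposition~\ref{prop:KR}). It reduces the sensing problem to a denoising problem at the cost of a polynomial factor. Shrinking the singular values then saves some degrees of freedom, and a saving of logarithmic size pays for that factor.

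\subsection{Preliminaries}

Throughout the paper,
\begin{equation}\label{eq:standing}
1\le k<m\le n,\qquad k\le c_0n,\qquad n\le B\le e^{c_0n},\qquad \Ms\in\Mle,\qquad \fro{\Ms}\le1,
\end{equation}
where $B$ is an integer and $\Mle$ is the set of matrices of rank at most $k$. The singular values of $\Ms$ are $\sigma_i^\star$. An operator $\Phi:\R^{m\times n}\to\R^N$ is \emph{Gaussian} if its $N\times mn$ matrix has independent standard normal entries. We write
\[
L=N-d,\qquad a=m-k,\qquad b=n-k,\qquad \beta=a/b,\qquad s_+=1+\sqrt\beta,
\]
and always have $0\le L\le n^2$. The density of a matrix with independent $\mathcal N(0,\tau^2)$ entries is $\gamma_\tau$. An \emph{operation} is an exact real arithmetic operation, a comparison, a square root, a singular value decomposition, or a draw of a uniform or normal variable.

Named absolute constants are chosen in the following order: a small $\delta$; a small $\eps\le\delta/4$; large $C_0,\dots,C_4$; and finally a small $c_0$. Generic positive constants $c,C$ depend only on those already chosen, and never on $c_0$. In an error term $C\eps$, the constant does not depend on $\eps$. By \eqref{eq:standing}, $n$ is as large, and $k/n$ and $(\log B)/n$ are as small, as we need.

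\paragraph{Gaussian matrices.}
A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $u$ with probability at most $e^{-u^2/2}$. A standard $a\times b$ Gaussian matrix $G$ has $\E\op G\le\sqrt a+\sqrt b$ \cite{DS}. Put $x_l=\E\sigma_l(G)/\sqrt b\le s_+$, and let $\mu_\beta$ be the Marchenko--Pastur law of singular values, which is supported in $[0,s_+]$. The Marchenko--Pastur theorem \cite{MP} and concentration give
\begin{equation}\label{eq:MP}
\beta\,\mathcal W_1\Big(\frac1a\sum_{l\le a}\delta_{x_l},\ \mu_\beta\Big)\le\eps
\end{equation}
for all large $b$, where $\mathcal W_1$ is the Wasserstein distance. The bound is uniform in $a\le b$: pass to a subsequence on which $\beta$ converges, and note that the case $\beta\to0$ is trivial.

\paragraph{The Kac--Rice formula.}
Let $F$ be a $C^2$ map from an open subset of $\R^{p+1}$ to $\R^p$ that depends affinely on a Gaussian vector. Suppose that each $F(x)$ has a density $p_x$. Then almost surely $0$ is a regular value of $F$, and for every measurable weight $w\ge0$, which may depend on the Gaussian vector,
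\begin{equation}\label{eq:KR}
\E\int_{F^{-1}(0)}w\,\mathrm ds=\int p_x(0)\,\E\Big[w\prod_{i\le p}\sigma_i(\D F(x))\ \Big|\ F(x)=0\Big]\,\mathrm dx .
\end{equation}
This follows from Sard's theorem and the coarea formula; see \cite[Chapter 6]{AW}.

\subsection{Organization}
Section~\ref{sec:alg} presents the algorithms and Section~\ref{sec:main} states the main results. Section~\ref{sec:ana} develops the convergence analysis, and Section~\ref{sec:con} concludes. The proofs are in the appendices.

\section{Continuation algorithms on $\Mle$}\label{sec:alg}

\subsection{A shrinkage map}

For $s\ge s_+$ let
\[
\eta_*(s)=\sqrt{s^2-2(1+\beta)+(1-\beta)^2/s^2}.
\]
This is the optimal shrinker of \cite{SN,GD}, which Romanov and Gavish \cite{RG} used for matrix sensing. The Stieltjes transform of the Marchenko--Pastur law gives
\begin{equation}\label{eq:h}
h(s):=s-\eta_*(s)=\frac{1-\beta}{s}+\beta\int\frac{2s}{s^2-x^2}\,\mu_\beta(\mathrm dx)\ \ge\ \frac1s .
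\end{equation}
Fix a nondecreasing piecewise polynomial $\chi\in C^{10}$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Put $\eta(s)=\chi((s-s_+)/\delta)\,\eta_*(s)$, with $\eta=0$ on $[0,s_+]$, and $g(s)=s-\eta(s)$. Extend both as odd functions. Uniformly in $\beta$,
\begin{equation}\label{eq:g}
0\le\eta'\le C,\qquad |g^{(r)}(s)|\le \frac{C}{(1+|s|)^{1+r}}\quad(r\le10),\qquad
\Big|\frac{g(s)-g(s')}{s-s'}\Big|\le\frac{C}{(1+|s|)(1+|s'|)} .
\end{equation}
The last bound follows from the case $r=1$ when $2|s-s'|\le1+\max(|s|,|s'|)$, and from the case $r=0$ otherwise.

Given $Y=\sum_i\sigma_iu_iv_i^\T$ and a scale $\tau>0$, define
\[
s_i=\frac{\sigma_i}{\tau\sqrt b},\qquad X=\tau\sqrt b\sum_i\eta(s_i)u_iv_i^\T,\qquad R=Y-X,
\]
\[
J=\D_YX,\qquad \omega=N-\tr J,\qquad K=b\sum_{i\le k}\frac1{1+s_i^2}.
\]
All of these are regarded as functions of $(Y,\tau)$. The operator $J$ is symmetric. In the singular bases of $Y$ it acts as follows \cite{CST}.
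\begin{itemize}
\item It multiplies the entry $(i,i)$ by $\eta'(s_i)$.
\item It multiplies the entry $(i,l)$ with $l>m$ by $\eta(s_i)/s_i$.
\item On the pair of entries $(i,l),(l,i)$ with $i<l\le m$, it has the two eigenvalues $\frac{\eta(s_i)\pm\eta(s_l)}{s_i\pm s_l}$.
\end{itemize}
Thus $0\preceq J\preceq CI$. If $s_{k+1}<s_++\delta$, then $X\in\Mle$, and only the $d$ eigenvalues $j_1,\dots,j_d$ that involve the first $k$ rows or columns can be nonzero. We then set $j_{d+1}=\dots=j_N=0$.

\subsection{A curve of regularized critical points}

Let $y\in\R^N$ be the data and let $\xi\in\R^N$ be a standard Gaussian vector drawn by the algorithm. For $x=(Y,z,\lambda)\in\R^{m\times n}\times(\R^N\setminus\{0\})\times\R$, set $\tau=\|z\|$ and
\begin{equation}\label{eq:F}
F(x)=\big(R+\Phi^*z,\ \ \omega z-\Phi(X)+y+\lambda\xi\big),\qquad \Gamma=F^{-1}(0).
\end{equation}
These are the fixed-point equations of approximate message passing \cite{DMM,RG} for the perturbed data $y+\lambda\xi$. On $\Gamma$, the gradient of $\frac12\|\Phi(X)-y-\lambda\xi\|^2$ equals $-\omega R$, and $R$ shares its singular vectors with $X$. This is the first-order condition for least squares on a fixed-rank manifold with a penalty on the singular values.

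We follow $\Gamma$ by arc length, so $\lambda$ need not be monotone along the way. The cost is measured by the \emph{condition length}
\[
\ell(\cS)=\int_{\Gamma\cap\cS}\frac{\mathrm ds}{\tau\,\sigma_{\min}(\D F)},
\]
where $\sigma_{\min}$ is the $(mn+N)$-th singular value.

\begin{algorithm}[htbp]
\caption{Path following}\label{alg:track}
\begin{algorithmic}[1]
\REQUIRE $\Phi$, $y$, $\xi$ and a stopping rule.
\STATE Set $\lambda=n^6$, $z=-(y+\lambda\xi)/N$, $Y=-\Phi^*z$ and $x=x_{\rm in}:=(Y,z,\lambda)$. Fail unless $s_1<s_++\delta$.
\WHILE{the stopping rule does not hold (fail after $B^{C_4}$ rounds)}
\STATE Move $x$ by $n^{-C_0}\tau\,\sigma_{\min}(\D F(x))$ along $\ker\D F(x)$. The first move decreases $\lambda$, and each later move makes an acute angle with the previous one.
\STATE Apply $B$ Newton steps $x\leftarrow x-\D F(x)^\dagger F(x)$.
\ENDWHILE
\STATE Return $x$ and its matrix $X$.
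\end{algorithmic}
\end{algorithm}

If line 1 does not fail, then $X=0$ and $\omega=N$ near $x_{\rm in}$. Hence $x_{\rm in}\in\Gamma$, and near this point $\Gamma$ is a line parametrized by $\lambda$.

\begin{lemma}\label{lem:track}
On the event $\cG=\{\op\Phi\le n^2,\ \|\xi\|\le n^2\}$ we have $\op{\D F}\le n^C$ and $\op{\D^2F}\le n^C/\tau$. The iterates of Algorithm~\ref{alg:track} lie within $2^{-B}\tau$ of points that advance along $\Gamma$. Each round covers an arc of condition length at least $n^{-C_0}/2$. Over this arc and the two iterates, $X$ and $\lambda$ vary by at most $\tau/n$, while $\log\tau$, $\min(s_{k+1},3)$, $\omega$, $K$ and $\fro J^2$ vary by at most $1/n$.
\end{lemma}

\subsection{Recovery from $d+1$ measurements}

With $N=d$ we can control the curve until $K$ has dropped to the order of $\log B$. At that point Algorithm~\ref{alg:main} draws $L=O(\log B)$ further measurement functionals of its own. Their values at $\Ms$ are unknown, so it searches for them on finer and finer lattices.

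\begin{algorithm}[htbp]
\caption{Recovery from $d+1$ measurements}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $\Phi_0$ and $y_0=\Phi_0(\Ms)\in\R^d$; a matrix $A$ and $y_A=\langle A,\Ms\rangle$. Put $L=\lceil C_2\log B\rceil$.
\STATE Run Algorithm~\ref{alg:track} on $(\Phi_0,y_0)$ until $\tau\le2^{-2B}$ or $K\le L$. Call the result $(X_0,\tau_0)$. If $\tau_0\le2^{-2B}$, return $X_0$.
\STATE Draw a Gaussian $\Phi_1$ with $L$ rows. Put $\Phi=(\Phi_0,\Phi_1)$ and $N=d+L$, and draw $\xi\in\R^N$.
\FOR{each power of two $\rho\in[2^{-2B},\tau_0]$, in decreasing order}
\STATE Draw a uniformly shifted cubic lattice in $\R^L$ of spacing $\Delta_\rho=\eps\sqrt N\rho$.
\STATE At the first scale, the candidates are the lattice points within distance $7\sqrt{LN}\tau_0$ of $\Phi_1(X_0)$. At later scales, they are those within $\ell_\infty$-distance $2\Delta_\rho$ of a point accepted at scale $2\rho$.
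\STATE For each candidate $u$, run Algorithm~\ref{alg:track} on $(\Phi,(y_0,u))$ until $\tau\le\rho$. Accept $u$, and keep its $X$, if the run does not fail and
\[
|\lambda|\le3\sqrt N\rho,\qquad s_{k+1}\le s_++\delta/2,\qquad \fro J^2\le N-2,\qquad \omega\le C_3L,
\]
\[
\fro{X-X_0}\le6\sqrt N\tau_0,\qquad \op{X-X_0}\le\sigma_k(X_0)/8 .
\]
\ENDFOR
\STATE Among the matrices kept at the last scale, return one that minimizes $|\langle A,X\rangle-y_A|$.
\end{algorithmic}
\end{algorithm}

\section{Main results}\label{sec:main}

\begin{theorem}\label{thm:main}
There are absolute constants $c_0,C>0$ with the following property. Assume \eqref{eq:standing}, and let the $d+1$ measurements $(\Phi_0,A)$ be Gaussian and independent of $\Ms$. With probability at least $1-1/B$, Algorithm~\ref{alg:main} stops after at most $B^C$ operations and returns $X\in\Mle$ with
\[
\fro{X-\Ms}\le2^{-B}.
\]
\end{theorem}

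\begin{remark}
The number $d+1$ cannot be lowered in general. Let $\Ms\in\Mk$. If $N<d$, then $\Phi$ is almost surely surjective on the tangent space at $\Ms$, so $\Ms$ lies on a continuum of solutions. If $N=d$, $m=n$ and $k=1$, then the projectivization of $\R\Ms+\ker\Phi$ almost surely meets the Segre variety in $\binom{2n-2}{n-1}$ distinct complex points, none of them in $\ker\Phi$. This number is even, so there is a second real solution.
\end{remark}

\begin{theorem}\label{thm:noise}
Assume \eqref{eq:standing}. Let $\Phi$ be Gaussian with $N=d+L$ rows, where $C_1\log B\le L\le n^2$. Let $y=\Phi(\Ms)+\nu\xi_0$, where $\xi_0$ is an independent standard Gaussian vector and $0\le\nu\le\bar\nu$ for a known $\bar\nu\in[2^{-B},1]$. Stop Algorithm~\ref{alg:track} when $\tau\le3\bar\nu/\sqrt{\eps L}$. With probability at least $1-B^{-10}$, it uses at most $B^C$ operations and returns $X\in\Mle$ with
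\[
\fro{X-\Ms}^2\le C\,\bar\nu^2\,\frac{N}{N-d}.
\]
\end{theorem}

For comparison, least squares on the tangent space at $\Ms\in\Mk$, which is unknown, has mean squared error $\nu^2d/(N-d-1)$. Theorem~\ref{thm:noise} matches this up to a constant when $\bar\nu=\nu$ and $N\le2d$.

\section{Convergence analysis}\label{sec:ana}

In this section $y=\Phi(\Ms)+\nu\xi_0$ unless stated otherwise. We use the following quantities, which the algorithms do not know:
\[
\varsigma^2=\nu^2+\lambda^2,\qquad \cE^2=\fro{X-\Ms}^2+\varsigma^2,\qquad t=\frac{\sqrt N\tau}{\cE},\qquad Q=\frac{\langle R,\Ms-X\rangle}{\tau^2},
\]
\[
w_0=\frac{\tau(\omega-Q)}{\varsigma},\qquad \Ks(\tau)=b\sum_{i\le k}\frac{b\tau^2}{b\tau^2+(\sigma_i^\star)^2},\qquad \Lambda(\tau)=L+\Ks(\tau).
\]

\subsection{Degrees of freedom saved by shrinkage}

We call $(Y,\tau)$ \emph{regular} if $s_{k+l}\le x_l+\eps$ for all $l\le a$. Put $\psi=1+\beta-\eta h$, where $\eta h=0$ on $[0,s_+]$.

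\begin{lemma}\label{lem:slack}
If $(Y,\tau)$ is regular, then
\[
d-\fro J^2\ge K/4,\qquad b\sum_{i\le k}\psi(s_i)-C\eps K\le d-\tr J\le CK .
\]
\end{lemma}

The next lemma concerns denoising only. Its last part shows that the saving is larger than the fluctuations even when $\Lambda$ is much smaller than $\sqrt d$.

\begin{lemma}\label{lem:risk}
Fix $\tau>0$ and $\bar t$ with $|\bar t-1|\le\eps$. The map $Y\mapsto W=(\bar t(X-\Ms)+R)/\tau$ is a diffeomorphism of $\R^{m\times n}$, and the following hold.
\begin{itemize}
\item[(i)] If $\op W\le(s_++\eps)\sqrt b$, then $s_{k+1}\le s_++\eps$, $\op{X-\Ms}\le C\sqrt b\,\tau$ and $\Ks/C\le K\le C\Ks$. Here $C$ does not depend on $\delta$ or $\eps$.
\item[(ii)] If $W$ is standard Gaussian, then with probability at least $1-e^{-cn}$ we have $\op W\le(s_++\eps/4)\sqrt b$ and $s_{k+l}\le x_l+\eps/4$ for all $l$.
\item[(iii)] If $W$ is standard Gaussian, then $\mathbb P(\omega-Q<c_1\Lambda)\le Ce^{-c\min(n,\Lambda)}$, where $c_1>0$ does not depend on $\eps$.
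\end{itemize}
\end{lemma}

\subsection{The expected length of the curve}

Whenever $s_{k+1}<s_++\delta$, we have the identity
\begin{equation}\label{eq:omega}
2\omega=N-\fro J^2+\sum_{i\le N}(1-j_i)^2 .
\end{equation}
In particular $\fro J^2\le N-1$ implies $\omega\ge1/2$. The same condition controls the determinant in \eqref{eq:KR}.

\begin{lemma}\label{lem:det}
Let $j_1,\dots,j_N\in[0,C]$ satisfy $\sum j_i^2\le N-1$. Put $\omega=N-\sum j_i$ and $J_0=\mathrm{diag}(j_i)$. Let $G$ be a standard $N\times N$ Gaussian matrix and $T=\omega(I-J_0)+J_0^{1/2}G^\T GJ_0^{1/2}$. Then
\[
\E\,|\det(T+\mathrm iI/N)|^2\le CN^2\,(N!\,e^{\omega})^2 .
\]
\end{lemma}

\begin{proposition}\label{prop:KR}
Let $\cS$ be a deterministic measurable set, defined by conditions on $(Y,\tau,\lambda)$, on which $\varsigma>0$, $s_{k+1}<s_++\delta$ and $\fro J^2\le N-1$. Then
\begin{equation}\label{eq:len}
\E[1_{\cG}\,\ell(\cS)]\le n^C\int_{\cS}t^{N-1}e^{\omega-N/2}\,\gamma_\tau(R)\,e^{-w_0^2/2}\ \mathrm dY\,\frac{\mathrm d\tau}{\tau}\,\frac{\mathrm d\lambda}{\varsigma}.
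\end{equation}
\end{proposition}

\subsection{Global behavior}

The change of variables in Lemma~\ref{lem:risk} turns \eqref{eq:len} into a Gaussian expectation. This shows that $\Gamma$ is short inside a certain region, and that it is unlikely to cross a layer along the boundary of that region.

\begin{proposition}\label{prop:path}
Let $2^{-3B}\le\tau_1\le1$ satisfy $\Lambda(\tau_1)\ge C_1\log B$ and $\nu^2<\eps\tau_1^2\Lambda(\tau_1)$. With probability at least $1-B^{-10}$, the event $\cG$ holds, line 1 of Algorithm~\ref{alg:track} does not fail, and the arc of $\Gamma$ that leaves $x_{\rm in}$ with decreasing $\lambda$ reaches $\tau=\tau_1$ within condition length $B^C$. Up to that point, $(Y,\tau)$ is regular and
\begin{equation}\label{eq:along}
\fro{X-\Ms}^2+\lambda^2\le4N\tau^2,\qquad \op{X-\Ms}\le C\sqrt b\,\tau,\qquad \Ks(\tau)/C\le K\le C\Ks(\tau).
\end{equation}
\end{proposition}

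It remains to show that Algorithm~\ref{alg:main} accepts few wrong guesses. Let $L=\lceil C_2\log B\rceil$, and suppose that $\Ks(\bar\tau)\le CL$. Since $L/b$ is small, $\Ms$ then has rank $k$, the ratio $\sqrt b\,\bar\tau/\sigma_k^\star$ is as small as we wish, and
\begin{equation}\label{eq:window}
b^2\bar\tau^2\sum_{i\le k}(\sigma_i^\star)^{-2}\le CL .
\end{equation}
Let $\cS_\rho$ be the set on which
\[
\rho/4\le\tau\le2\rho,\qquad |\lambda|\le4\sqrt N\rho,\qquad s_{k+1}<s_++\delta,\qquad \fro J^2\le N-1,
\]
\[
\omega\le2C_3L,\qquad \fro{X-\Ms}\le10\sqrt N\bar\tau,\qquad \op{X-\Ms}\le\sigma_k^\star/2 .
\]

\begin{proposition}\label{prop:list}
Let $L$ and $\bar\tau$ be as above and $2^{-2B}\le\rho\le\bar\tau$. For $v\in\R^L$, let $\phi(v)=\E[1_\cG\,\ell(\cS_\rho)]$ for the data $y=\Phi(\Ms)+(0,v)$. Then
\[
\Delta_\rho^{-L}\int_{\|v\|\le15\sqrt{LN}\bar\tau}\phi(v)\,\mathrm dv\le B^Ce^{CL}.
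\]
\end{proposition}

\paragraph{Discussion.}
The closest algorithmic work is \cite{RG}, from which we take the idea of combining the shrinker $\eta_*$ with message passing. We do not run that iteration, and we use no state evolution. Following a curve from a trivial solution is the probability-one homotopy method \cite{CMY}. Condition length and its average-case analysis come from the study of polynomial systems \cite{Shub,BP}. The inequality $\fro J^2<N$ is a form of the de Almeida--Thouless condition \cite{AT}. The Kac--Rice formula has been used to locate critical points of related estimation problems at the exponential scale \cite{FMM,AMS}. A loss of $e^{o(n)}$ would be too large here, which is the reason for Lemma~\ref{lem:det}.

\section{Conclusion}\label{sec:con}

For a fixed matrix of rank at most $c_0\max(m,n)$ and Gaussian measurements, polynomial-time recovery in exact arithmetic is possible with one measurement more than the dimension of $\Mk$. It needs neither the RPD property nor a good initial point. We have not optimized the constants, and we make no claim about practical speed or bit complexity. The proof does not cover larger ranks, because it treats the interaction among the $k$ leading singular values as an error term. It also does not show that plain Riemannian gradient descent succeeds at this threshold.

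\appendix
\section{Proofs in Section~\ref{sec:alg}}

\begin{proof}[\bf Proof of Lemma~\ref{lem:track}]
Applying an odd function $f$ to the singular values of $Y$ gives a block of $f\big(\begin{smallmatrix}0&Y\\Y^\T&0\end{smallmatrix}\big)$. By Fourier inversion and Duhamel's formula, the $r$-th derivative of this map is bounded in operator norm by
\[
C\int|\zeta|^r|\hat f(\zeta)|\,\mathrm d\zeta\le C\big(\|f^{(r)}\|_{L^2}+\|f^{(r+1)}\|_{L^2}\big).
\]
Differentiating $R$ in $\tau$ replaces $g$ by $g-sg'$, which obeys the same bounds \eqref{eq:g} with one derivative fewer. Hence the $r$-th derivative of $(Y,\tau)\mapsto R$ is at most $n^C\tau^{1-r}$ for $r\le3$. Since $X=Y-R$ and $J=I-\D_YR$, the bounds on $F$ follow.

Let $x$ be an iterate, and put $\sigma=\sigma_{\min}(\D F(x))$ and $\theta=n^{-C_0}\tau\sigma$. Assume inductively that $\|F(x)\|\le2^{-B}\sigma\theta$. For large $C_0$, the derivative $\D F$ varies by at most $\sigma/n$ on the ball of radius $10\theta$ about $x$. In this ball $\Gamma$ is therefore a graph of slope $O(1/n)$ over $x+\ker\D F(x)$, and it passes within $2\|F(x)\|/\sigma$ of $x$.

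After the move in line 3 the residual is $O(\sigma\theta/n)$. Each Newton step has length at most $2\|F\|/\sigma$ and multiplies the residual by $O(1/n)$. This restores the induction hypothesis. The round covers an arc of length $(1+O(1/n))\theta$, which gives the bound on the condition length. Finally, $\theta\le n^{C-C_0}\tau$, so the last claim follows from the derivative bounds when $C_0$ is large.
\end{proof}

\section{Proofs in Section~\ref{sec:ana}}

\begin{proof}[\bf Proof of Lemma~\ref{lem:slack}]
We have $2\eta_*h=s^2-\eta_*^2-h^2$ and $\eta_*\eta_*'\le s$. Hence, for $s>s_+$,
\begin{equation}\label{eq:alg}
-\eta^2h'\le\eta_*^2(\eta_*'-1)\le\eta_*h=1+\beta-\frac{h^2}2-\frac{(1-\beta)^2}{2s^2}\le1+\beta-\frac1{2s^2}.
\end{equation}
The identity in \eqref{eq:alg} also shows that $|\psi(s)|+|\psi'(s)|\le C/(1+s^2)$.

By \eqref{eq:g}, the $k^2$ eigenvalues of $J$ on the leading $k\times k$ block satisfy
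\[
\sum\big(|1-j|+|1-j^2|\big)\le C\Big(\sum_{i\le k}\frac1{1+s_i}\Big)^2\le \frac{CkK}{b}\le C\eps K .
\]
Each index $i\le k$ has $a+b=b(1+\beta)$ further eigenvalues. They vanish if $s_i\le s_++\delta$. Otherwise their sum is $b\,\eta(s_i)h_Y(s_i)$ and the sum of their squares is $-b\,\eta(s_i)^2h_Y'(s_i)$, where
\[
h_Y(s)=\frac{1-\beta}s+\frac1b\sum_{l>k}\frac{2s}{s^2-s_l^2}\ \ge\ \frac{1+\beta}s .
\]
Let $s\ge s_++\delta$. As functions of $x\in[0,s_++\eps]$, the kernels $2s/(s^2-x^2)$ and $(s-x)^{-2}+(s+x)^{-2}$ are nondecreasing, with Lipschitz constants $Cs^{-3}$ and $Cs^{-4}$. Regularity, \eqref{eq:MP} and \eqref{eq:h} therefore give
\[
h_Y\le h+C\eps s^{-3},\qquad -h_Y'\le-h'+C\eps s^{-4}.
\]
Summing over $i$ and using \eqref{eq:alg}, we obtain $d-\fro J^2\ge K/2-C\eps K$ and the lower bound on $d-\tr J$. The upper bound follows from $1+\beta-\eta h_Y\le(1+\beta)g(s)/s\le C/(1+s^2)$.
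\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:risk}]
The bound on $\fro\Ms$ is not used here, so by scaling we take $\tau=1$. Put
\[
Y'=\bar t\Ms+W=Y+(\bar t-1)X .
\]
Since $\eps\op J\le1/2$, the map $Y\mapsto Y'$ is a diffeomorphism with a $2$-Lipschitz inverse. It keeps the singular vectors and sends $s_i$ to $s_i+(\bar t-1)\eta(s_i)$. This scalar map is increasing, takes values in $[s_i/2,2s_i]$, and is the identity on $[0,s_++\delta]$.

(i) Apply Weyl's inequality to $Y'$, and use $\bar t(X-\Ms)=W-R$ with $\op R\le3\sqrt b$.

(ii) The first bound holds because $\E\op W\le s_+\sqrt b+2\sqrt k$. For the second, let $U$ have $k$ orthonormal columns whose span contains the range of $\Ms$. The kernel of $U^\T Y'$ has dimension $b$ and is independent of $U_\perp^\T W$. The restriction of $Y'$ to this kernel is therefore a standard $a\times b$ Gaussian matrix $G$. By interlacing, $\sigma_{k+l}(Y')\le\sigma_l(G)$, and concentration finishes the proof.

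(iii) Let $\Xi=Q-b\sum_{i\le k}\psi(s_i)$, and let $\mathcal T$ be the event in (ii). We bound the mean of $\Xi$ and then its fluctuations.

\emph{Step 1: the distance to $\Mle$.} Let $\Psi(Z)=\sum_{l>k}\sigma_l(Z)^2$. It equals $\fro Z^2$ minus a convex function, so its distributional Laplacian is at most its pointwise Laplacian. The eigenvalue formulas of Section~\ref{sec:alg}, applied to the truncated singular value decomposition, give almost everywhere
\[
\tfrac12\Delta\Psi=ab-2\sum_{i\le k<l}\frac{\sigma_l^2}{\sigma_i^2-\sigma_l^2}\le ab-2\Psi\sum_{i\le k}\sigma_i^{-2}.
\]
Integrate the heat equation along $Z_u=\bar t\Ms+\sqrt u\,W$, starting from $\Psi(Z_0)=0$. This yields
\[
\E\Psi(Y')\le ab-2\int_0^1\E\Big[\Psi(Z_u)\sum_{i\le k}\sigma_i(Z_u)^{-2}\Big]\mathrm du .
\]
Suppose that $\beta\ge1/4$. With probability at least $1/2$, we have $\fro W^2\ge b^2/8$ and $\op W\le3\sqrt b$. On this event
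\[
\Psi(Z_u)\ge u\big(\fro W^2-2k\op W^2\big)\ge ub^2/10,\qquad \sigma_i(Z_u)^2\le18\big(b+(\sigma_i^\star)^2\big).
\]
Consequently, for a numerical constant $c>0$,
\begin{equation}\label{eq:dist}
\E\Psi(Y')\le ab-c\,\Ks\,1_{\{\beta\ge1/4\}}.
\end{equation}

\emph{Step 2: the mean.} We have $\bar tQ=\langle R,R-W\rangle$ and $\D_WR=(I-J)(I+(\bar t-1)J)^{-1}$. Gaussian integration by parts gives $\bar t\,\E Q=\E[\fro R^2-\tr\D_WR]$. On $\mathcal T$,
\[
\fro R^2=\Psi(Y')+b\sum_{i\le k}g(s_i)^2,\qquad
\tr\D_WR=ab+\sum_{i\le d}\Big(\frac{1-j_i}{\bar t}+O(\eps)(1-j_i)^2\Big).
\]
By Lemma~\ref{lem:slack}, $\sum_{i\le d}(1-j_i)^2\le2(d-\tr J)\le CK$. Hence $\tr\D_WR\ge ab+b\sum_{i\le k}\psi(s_i)-C\eps K$ on $\mathcal T$. Off $\mathcal T$, the quantities $\fro R^2$, $\tr\D_WR$ and $b\sum\psi(s_i)$ are $O(n^2)$. Therefore
\[
\bar t\,\E\Xi\le\E\Psi(Y')-ab+\E\Big[1_{\mathcal T}\Big(b\sum_{i\le k}(g^2-2\psi)(s_i)+C\eps K\Big)\Big]+1 .
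\]
For $s\ge s_+$, expanding the squares gives $g^2-2\psi=(\eta-\eta_*)^2-(1-\beta)^2/s^2$. The first term is at most $10\delta$ and vanishes for $s\ge3$. For $s\le s_+$, we have $g^2-2\psi=s^2-2(1+\beta)\le-(1-\beta)^2/4$. In both cases
\[
g^2-2\psi\le\frac{100\delta-(1-\beta)^2/4}{1+s^2}.
\]
We get a negative term from \eqref{eq:dist} when $\beta\ge1/4$, and from the last display when $\beta<1/4$. The constants in (i) and \eqref{eq:dist} are numerical. We can thus fix $\delta$, and then $\eps$, so that $\E\Xi\le-c_2\Ks+2$ for a numerical $c_2\in(0,1)$.

\emph{Step 3: the fluctuations.} We claim that $\Xi$ is $C\sqrt{\Ks}$-Lipschitz on the convex set $\{\op W\le(s_++\eps)\sqrt b\}$. It suffices to bound gradients with respect to $Y$. The squared gradient of $b\sum\psi(s_i)$ is $b\sum\psi'(s_i)^2\le CK$. With $E=\Ms-X$, we have
\[
\nabla_YQ=(I-J)[E]-J[R],\qquad \fro{J[R]}^2\le Cb\sum_{i\le k}g(s_i)^2\le CK .
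\]
Work in the singular bases of $Y$. By (i), each row and column of $E$ has squared norm at most $Cb$. By \eqref{eq:g}, the first $k$ rows and columns of $(I-J)[E]$ then contribute at most $CK$.

Let $P$ and $P'$ project onto the remaining rows and columns. Since $PX=0$ and $XP'=0$, the remaining block is
\[
P\Ms P'=(PE)\,(\Ms)^\dagger\,(EP').
\]
Its $i$-th singular value is at most $C\min\{\sqrt b,\ b\,\sigma_i((\Ms)^\dagger)\}$. Its squared Frobenius norm is thus at most $C\Ks$, and the claim follows from (i).

Extend $\Xi$ from the convex set with the same Lipschitz constant. Both $\Xi$ and the extension are at most $n^C(1+\fro W)$ in absolute value, so their means differ by at most $1$. By concentration, outside an event of probability $Ce^{-c\min(n,\Lambda)}$, the event $\mathcal T$ holds and $\Xi\le-c_2\Ks+c_2\Lambda/2$. Lemma~\ref{lem:slack} then gives
\[
\omega-Q\ge L-\Xi-C\eps K\ge c_2\Lambda/4 .\qedhere
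\]
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:det}]
Let $D_I$ be the principal minor of $G^\T G$ on an index set $I$, and write $(N)_r=N!/(N-r)!$. Put $r=|I\cap I'|$. Gram--Schmidt orthogonalization, starting with the $r$ common columns, expresses both minors through chi-square variables and gives
\begin{align*}
\E D_ID_{I'}&=(N)_r\,(N+2)_r\,(N-r)_{|I|-r}\,(N-r)_{|I'|-r}\\
&=(N)_{|I|}(N)_{|I'|}\,(N+1)(N+2)\int_0^1u^{N-r}(1-u)\,\mathrm du .
\end{align*}
Let $\alpha_i=1-j_i+\mathrm i/(N\omega)$. Then
\[
\det(T+\mathrm iI/N)=\sum_I\omega^{N-|I|}D_I\prod_{i\in I}j_i\prod_{i\notin I}\alpha_i .
\]
The number $\omega^{N-|I|}(N)_{|I|}/N!$ is the coefficient of $p^N$ in $p^{|I|}e^{\omega p}$. Hence the second moment equals $N!^2(N+1)(N+2)$ times the coefficient of $p^Nq^N$ in
\[
\int_0^1(1-u)\,e^{\omega(p+q)}\prod_{i\le N}f_i\ \mathrm du,\qquad
f_i=u(\alpha_i+j_ip)(\bar\alpha_i+j_iq)+(1-u)j_i^2pq .
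\]
Let $|p|=|q|=1$ and $\vartheta=2-\operatorname{Re}p-\operatorname{Re}q\ge0$. Since $|1-j+jp|^2=1+2(j^2-j)(1-\operatorname{Re}p)$ and $\omega\ge1/2$, the arithmetic--geometric mean inequality gives
\[
|f_i|\le u\big(1+(j_i^2-j_i)\vartheta\big)+(1-u)j_i^2+C/N .
\]
Now $\sum j_i^2\le N$ and $\sum(j_i^2-j_i)\le\omega$. Therefore
\[
\prod_i|f_i|\le\exp\Big(\sum_i|f_i|-N\Big)\le Ce^{\omega\vartheta}.
\]
The integrand is thus at most $Ce^{2\omega}$ in modulus, and Cauchy's estimate for the coefficient proves the lemma.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:KR}]
We apply \eqref{eq:KR} with $w=1_\cG1_\cS/(\tau\sigma_{\min}(\D F))$.

\emph{The density.} Fix $x$. The matrix $\tilde\Phi=(\Phi,\,-(\nu\xi_0+\lambda\xi)/\varsigma)$ is standard Gaussian of size $N\times(mn+1)$. With $\tilde E=(X-\Ms,\varsigma)$, we have $F=(R+\Phi^*z,\ \omega z-\tilde\Phi\tilde E)$. Put $\hat z=z/\tau$. Then $F=0$ is equivalent to
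\[
\tilde\Phi^\T\hat z=(-R/\tau,\ w_0),\qquad (I-\hat z\hat z^\T)\tilde\Phi\tilde E=0 .
\]
The two left-hand sides are independent Gaussian vectors, so
\begin{equation}\label{eq:dens}
p_x(0)=\gamma_\tau(R)\ \frac{e^{-w_0^2/2}}{\sqrt{2\pi}\,\varsigma}\ (2\pi\cE^2)^{-(N-1)/2}.
\end{equation}
The conditioning fixes only $\hat z^\T\tilde\Phi$ and $\tilde\Phi\tilde E$. Under it, $\Phi$ can be coupled with a standard Gaussian matrix $G$ so that $\Phi-G$ has rank at most $2$.

\emph{The Jacobian.} Let
\[
H=\begin{pmatrix}I-J&G^\T\\-GJ&\omega I\end{pmatrix}.
\]
The difference $\D F-(H\ \ 0)$ has rank at most $7$. Indeed, $\Phi-G$ occurs twice, and the derivatives through $\omega$, $\tau$ and $\lambda$ each add a term of rank one. Let $\Pi$ denote quantities of the form $n^C(1+\op G)^C$. On $\cG$, the difference has norm at most $\Pi$.

We need the product of all singular values of $\D F$ but the last. By the Cauchy--Binet formula, it is at most $n^C$ times the largest minor of order $mn+N-1$. Changing at most two columns writes each such minor as $\pm\det(H+H')$, where $H'$ has rank at most $9$ and norm at most $\Pi$. By Weyl's inequality for eigenvalues and singular values,
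\[
|\det(H+H')|\le|\det H|\prod_{i\le9}\big(1+\Pi\,\sigma_i(H^{-1})\big).
\]
Write $J=SS^\T$ with $S^\T S=J_0=\mathrm{diag}(j_1,\dots,j_N)$. The matrix $T=\omega(I-J_0)+S^\T G^\T GS$ has the law considered in Lemma~\ref{lem:det}. The Schur complement of $\omega I$ in $H$ is $I+(G^\T G/\omega-I)SS^\T$, and its inverse is $I-(G^\T G-\omega I)ST^{-1}S^\T$. It follows that $\det H=\det T$ and $\sigma_i(H^{-1})\le\Pi(1+\sigma_i(T^{-1}))$.

Since $T$ is symmetric and $1+|r|\le2N|r+\mathrm i/N|$ for real $r$, we obtain
\[
|\det(H+H')|\le\Pi\,|\det(T+\mathrm iI/N)| .
\]
This extends to singular $T$ by continuity. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:det}, the conditional expectation in \eqref{eq:KR} is at most $n^CN!\,e^\omega/\tau$.

Multiply by \eqref{eq:dens} and integrate over the direction of $z$, which gives a factor $|\mathbb S^{N-1}|\tau^{N-1}$. Stirling's formula gives $|\mathbb S^{N-1}|\,N!\,(2\pi N)^{-(N-1)/2}\le n^Ce^{-N/2}$, and \eqref{eq:len} follows.
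\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:path}]
Let $W_x=(t(X-\Ms)+R)/\tau$ and
\[
\kappa(x)=\max\Big\{\frac{|t-1|}{\eps},\ \ \max_l\frac{s_{k+l}-x_l}{\eps},\ \ \frac{\op{W_x}/\sqrt b-s_+}{\eps},\ \ \frac{\eps\tau^2\Lambda(\tau)}{\varsigma^2}\Big\}.
\]
Define the region and its boundary layer by
\[
\cS=\{\kappa\le1,\ \tau_1\le\tau\le n^7\},\qquad \cS'=\cS\cap\{\kappa\ge1/2\}.
\]
The set $\cS$ is a compact subset of $\{z\neq0,\ \varsigma>0\}$. Its points are regular and satisfy \eqref{eq:along} by Lemma~\ref{lem:risk}(i). By Lemma~\ref{lem:slack}, on $\cS$ we have
\begin{equation}\label{eq:onS}
N-\fro J^2\ge c\Lambda\ge1,\qquad \omega\le C\Lambda,
\end{equation}
with constants independent of $\eps$.

\emph{Step 1: expected lengths.} We show that
\begin{equation}\label{eq:two}
\E[1_\cG\ell(\cS)]\le B^C,\qquad \E[1_\cG\ell(\cS')]\le B^Ce^{-c\min(n,\Lambda(\tau_1))}.
\end{equation}
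On $\cS$ we have $\varsigma\ge\sqrt\eps\,\tau$ and $|\lambda|\le2\sqrt N\tau$. The integrals over $\tau$ and $\lambda$ in \eqref{eq:len} thus cost a factor $B^C$, and we fix these two variables. At the cost of another factor $n^C$, we restrict to $|t-\bar t|\le N^{-2}$ for a fixed $\bar t\in[1-\eps,1+\eps]$.

Let $W$ be as in Lemma~\ref{lem:risk}, and put $W_0=\bar t\varsigma/\tau-w_0$. Expanding the squares gives
\[
\fro W^2+W_0^2=N\bar t^2/t^2-2\bar t\omega+\fro R^2/\tau^2+w_0^2 .
\]
The integrand of \eqref{eq:len} is therefore at most $C\bar t^Ne^{(1-\bar t)\omega}\gamma_\tau(\tau W)e^{-W_0^2/2}$. Change variables from $Y$ to $W$. The integral over $Y$ is then at most $C\,\E[\Theta\,e^{-W_0^2/2}]$, where $W$ is standard Gaussian, the expectation is restricted to the set under consideration, and
\[
\Theta=\frac{\bar t^{\,N}e^{(1-\bar t)\omega}}{\prod_{i\le N}(1+(\bar t-1)j_i)} .
\]
Put $\theta=(1-\bar t)/\bar t$. Taylor expansion, \eqref{eq:omega} and \eqref{eq:onS} give
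\begin{align*}
\log\Theta&=\frac{\theta\omega}{1+\theta}-\sum_{i\le N}\log\big(1+\theta(1-j_i)\big)\\
&=-\frac{\theta^2}2\big(N-\fro J^2\big)+O(|\theta|^3\omega)\ \le\ -c\theta^2\Lambda .
\end{align*}
Thus $\Theta\le1$, which proves the first bound in \eqref{eq:two}.

On $\cS'$, one of the four terms of $\kappa$ is at least $1/2$.
\begin{itemize}
\item If it is the first, then $\Theta\le e^{-c\Lambda}$.
\item If it is the second or the third, then the event of Lemma~\ref{lem:risk}(ii) fails, because $\fro{W-W_x}\le1$.
\item If it is the fourth, then $\varsigma/\tau\le\sqrt{2\eps\Lambda}$. Outside the exceptional event of Lemma~\ref{lem:risk}(iii), we have $w_0\ge c_1\sqrt{\Lambda/(2\eps)}$. For small $\eps$ this gives $|W_0|\ge\sqrt\Lambda$.
\end{itemize}
Since $\Lambda$ is nondecreasing in $\tau$, the second bound in \eqref{eq:two} follows.

\emph{Step 2: the layer is not crossed.} On $\cS$, the function $\kappa$ is locally $n^C/\tau$-Lipschitz. On $\cG$, we have $\sigma_{\min}(\D F)\le n^C$. An arc in $\cS'$ from $\kappa=1/2$ to $\kappa=1$ therefore has condition length at least $n^{-C}$. Choose $C_1$ large and then $c_0$ small. By Markov's inequality, with probability at least $1-B^{-11}$, the event $\cG$ holds, no such arc exists, and $\ell(\cS)\le B^C$.

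\emph{Step 3: the initial point.} With probability $1-e^{-cn}$, we have $\|y\|\le n^3$ and $|\|\xi\|/\sqrt N-1|\le\eps/8$. At $x_{\rm in}$, the matrix $Y/\tau$ is then within $O(1/n)$ of $\Phi^*\xi/\|\xi\|$, which is standard Gaussian. Lemma~\ref{lem:risk}(ii), applied with $\Ms=0$, shows that $s_1<s_++\delta$ and that the first three terms of $\kappa(x_{\rm in})$ are below $1/2$, again with probability $1-e^{-cn}$. The fourth term is at most $2\eps$, since $\Lambda\le N$.

\emph{Step 4: the arc reaches $\tau_1$.} Follow $\Gamma$ from $x_{\rm in}$ with $\lambda$ initially decreasing, for as long as it stays in $\cS$. By Step 2 it does not reach $\kappa=1$. It does not reach $\lambda=0$, because $\nu^2<\eps\tau^2\Lambda(\tau)\le\varsigma^2$.

At a point of $\cS$ with $\tau\ge1$, we have $\op{t\Ms+\tau W_x}<(s_++\delta)\sqrt b\,\tau$, so $X=0$ and $\omega=N$. This has two consequences. First, $x_{\rm in}$ is the only point of $\Gamma\cap\cS$ with $\lambda=n^6$. The arc could return to it only from the side $\lambda>n^6$, so $\lambda$ stays below $n^6$ and the arc does not close up. Second, if $\tau\ge1$ on the arc, then $\cE\le2n^6$ and so $\tau<n^7$.

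An arc of the closed one-dimensional submanifold $\Gamma$ that does not close up must leave the compact set $\cS$. The only remaining exit is $\tau=\tau_1$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:list}]
\emph{Step 1: volume on $\Mk$.} Let $\mathcal V=\{X\in\Mk:\op{X-\Ms}\le\sigma_k^\star/2\}$. We claim that for $r\le50\bar\tau$,
\begin{equation}\label{eq:vol}
\int_{\mathcal V}e^{-\fro{X-\Ms}^2/(2r^2)}\,\mathrm{dvol}(X)\le e^{CL}(2\pi r^2)^{d/2}.
\end{equation}
Let $\Sigma=\mathrm{diag}(\sigma_1^\star,\dots,\sigma_k^\star)$. In the singular bases of $\Ms$, the points of $\mathcal V$ lie on the graph
\[
X=\begin{pmatrix}\Sigma+P_0&P_1\\P_2&f(P)\end{pmatrix},\qquad f(P)=P_2(\Sigma+P_0)^{-1}P_1 .
\]
Put $U=P_2(\Sigma+P_0)^{-1}$ and $V=(\Sigma+P_0)^{-1}P_1$. Then $\D f[\dot P]=\dot P_2V+U\dot P_1-U\dot P_0V$, so $I+\D f\,\D f^*$ is the map $Z\mapsto(I+UU^\T)Z(I+V^\T V)$. The volume element is thus
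\[
\det(I+UU^\T)^{b/2}\det(I+V^\T V)^{a/2}\le\exp\big(2b\fro{P_2\Sigma^{-1}}^2+2b\fro{\Sigma^{-1}P_1}^2\big).
\]
We also have $\fro{X-\Ms}^2\ge\sum_i\fro{P_i}^2$. Gaussian integration bounds the left side of \eqref{eq:vol} by
\[
(2\pi r^2)^{d/2}\prod_{i\le k}\big(1-4br^2/(\sigma_i^\star)^2\big)^{-(a+b)/2},
\]
and \eqref{eq:window} proves the claim.

\emph{Step 2: from $Y$ to $X$.} Fix $\tau$. On $\cS_\rho$, the number $s_k\ge\sigma_k^\star/(4\sqrt b\,\bar\tau)$ is large, so \eqref{eq:g} gives $j_i\ge1/2$ for $i\le d$. The map $Y\mapsto X\in\mathcal V$ has normal Jacobian $\prod_{i\le d}j_i$. This is at least $e^{-3\omega}$, by \eqref{eq:omega} and the inequality $-\log j\le(1-j)+(1-j)^2$ for $j\ge1/2$.

Each fiber of the map lies in a translate of the normal space at $X$, and it is parametrized isometrically by the normal component of $R$. By the coarea formula, every function $\varphi\ge0$ satisfies
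\begin{equation}\label{eq:coarea}
\int_{\cS_\rho}e^\omega\gamma_\tau(R)\,\varphi(X)\,\mathrm dY\le e^{CL}(2\pi\tau^2)^{-d/2}\int_{\mathcal V}\varphi\ \mathrm{dvol}.
\end{equation}

\emph{Step 3: integration over the guess.} By rotational invariance of $(\Phi,\xi)$, the expected condition length for a fixed noise vector depends only on its norm. Let $\bar\phi(v)$ be the expected condition length for Gaussian noise of level $\nu=\|v\|$. Then $\bar\phi(v)=\E\,\phi(\|\xi_0\|v)$. Restricting to $\sqrt N/2\le\|\xi_0\|\le2\sqrt N$ and rescaling $v$, we see that the quantity in the proposition is at most
\[
e^{CL}\rho^{-L}\int_{\|v\|\le30\sqrt L\bar\tau}\bar\phi(v)\,\mathrm dv .
\]
Insert \eqref{eq:len}, drop the factor $e^{-w_0^2/2}$, and use $\varsigma\ge\|v\|$. Fix $\tau$ and $\lambda\ne0$. Split the range $|\lambda|\le\cE\le40\sqrt N\bar\tau$ into shells $\sqrt Nr/(1+1/N)\le\cE\le\sqrt Nr$. On one shell,
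\[
t^{N-1}e^{-N/2}\le C(\tau/r)^{N-1}\exp\Big(-\frac{\fro{X-\Ms}^2+\|v\|^2}{2r^2}\Big).
\]
For $L\ge3$ we have $\int e^{-\|v\|^2/(2r^2)}\|v\|^{-1}\mathrm dv\le(2\pi r^2)^{L/2}/r$. With \eqref{eq:vol} and \eqref{eq:coarea}, the integral over $(Y,v)$ on the shell is at most
\[
e^{CL}(\tau/r)^{N-1}\,\tau^{-d}\,r^{d}\,r^{L-1}=e^{CL}\tau^{L-1}.
\]
There are at most $CN\big(1+\log(40\sqrt N\bar\tau/|\lambda|)\big)$ shells. Integrating over $|\lambda|\le4\sqrt N\rho$ and $\rho/4\le\tau\le2\rho$ gives $B^Ce^{CL}\rho^L$, as required.
\end{proof}

\section{Proofs in Section~\ref{sec:main}}

We choose $C_4$ so that, by Lemma~\ref{lem:track}, Algorithm~\ref{alg:track} has enough rounds to cover the arc of Proposition~\ref{prop:path}.

\begin{proof}[\bf Proof of Theorem~\ref{thm:noise}]
Apply Proposition~\ref{prop:path} with $\tau_1=\frac32\bar\nu/\sqrt{\eps L}$. Its hypotheses hold because $\Lambda\ge L$. By Lemma~\ref{lem:track} and \eqref{eq:along}, the output has $s_{k+1}<s_++\delta$ and $\fro{X-\Ms}\le6\sqrt N\tau_1$.
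\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
\emph{Step 1: the first curve.} Apply Proposition~\ref{prop:path} with $d$ measurements and $\nu=0$. Let $\tau_1$ be the least $\tau\ge2^{-2B-1}$ with $\Ks(\tau)\ge C_1\log B$. We have $\tau_1\le1$, because $\Ks(1)\ge b/2$. At the end of the arc, either $\tau=2^{-2B-1}$ or $K\le CC_1\log B$. If $C_2$ is large, line 1 of Algorithm~\ref{alg:main} therefore stops before that point. Its output satisfies $X_0\in\Mle$ and
\[
\fro{X_0-\Ms}\le3\sqrt d\,\tau_0,\qquad \op{X_0-\Ms}\le C\sqrt b\,\tau_0 .
\]
If $\tau_0\le2^{-2B}$, we are done. Otherwise $\Ks(\tau_0)\le CL$. Hence $\tau_0\le\bar\tau$, where $\bar\tau\le1$ is the deterministic solution of $\Ks(\bar\tau)=CL$. We are then in the setting of Proposition~\ref{prop:list}. We regard the lattices at all scales $\rho\in[2^{-2B},\bar\tau]$ as drawn in advance.

\emph{Step 2: the best guess is accepted.} Let $u^\star=\Phi_1(\Ms)$, and let $u_\rho$ be the lattice point nearest to it. The error $v=u_\rho-u^\star$ is uniform on $[-\Delta_\rho/2,\Delta_\rho/2]^L$ and independent of $(\Phi,\xi)$.

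Let $q(r)$ be the probability that the conclusion of Proposition~\ref{prop:path} fails, with $\tau_1=\rho/2$, for a fixed noise vector of norm $r$. It is well defined by rotational invariance. That proposition gives $\E\,q(\nu\|\xi_0\|)\le B^{-10}$ for all $\nu\le\eps\sqrt L\rho$.

The function $\mathbb P(\|v\|\le r)/r^L$ is nonincreasing, so $\|v\|$ has density at most $L/r$. Moreover $\mathbb P(\|v\|\le\Delta_\rho/4)\le2^{-L}$. Restricting again to $\sqrt N/2\le\|\xi_0\|\le2\sqrt N$, we obtain
\[
\E\,q(\|v\|)\le2^{-L}+L\int_{\Delta_\rho/4}^{\sqrt L\Delta_\rho/2}q(r)\,\frac{\mathrm dr}r
\le2^{-L}+2L\int_{\eps\rho/8}^{\eps\sqrt L\rho}\E\,q(\nu\|\xi_0\|)\,\frac{\mathrm d\nu}\nu\le B^{-7}.
\]
There are at most $2B+1$ scales, so with probability at least $1-B^{-5}$ the conclusion holds for every $u_\rho$. By Lemmas~\ref{lem:track} and~\ref{lem:slack}, by \eqref{eq:along}, and because $\sqrt b\,\bar\tau/\sigma_k^\star$ is small, each $u_\rho$ with $\rho\le\tau_0$ then passes the tests of line 6 when $C_3$ is large.

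The operator $\Phi_1$ is independent of $X_0$. Thus $\|\Phi_1(X_0)-u^\star\|\le6\sqrt{LN}\tau_0$ with probability at least $1-e^{-L/2}$, and then $u_\rho$ is a candidate at the first scale. Since $\|u_\rho-u_{2\rho}\|_\infty\le2\Delta_\rho$, it is a candidate at every scale. One of the matrices kept at the last scale is therefore within $3\sqrt N\,2^{-2B}$ of $\Ms$.

\emph{Step 3: the lists are short.} On the events above, every candidate lies within $15\sqrt{LN}\bar\tau$ of $u^\star$. If a candidate is accepted, then by Lemma~\ref{lem:track} the arc covered in its last round lies in $\cS_\rho$. Its curve thus has $\ell(\cS_\rho)\ge n^{-C_0}/2$.

Averaging over the shift turns a sum over the lattice into $\Delta_\rho^{-L}$ times an integral over $v=u-u^\star$. By Proposition~\ref{prop:list} and Markov's inequality, at most $B^Ce^{CL}\le B^{C'}$ points are accepted in total, except with probability $B^{-2}$.

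The first scale has $e^{O(L)}$ candidates, since they lie in a ball of radius $O(\sqrt L\Delta_\rho)$. They can be listed coordinate by coordinate in polynomial time. Each accepted point produces at most $5^L$ further candidates. The total cost is $B^{O(1)}$.

\emph{Step 4: the last measurement.} The matrix $A$ is independent of the final list. For each $X\ne\Ms$ in the list, the ratio $\langle A,X-\Ms\rangle/\fro{X-\Ms}$ is standard normal. With probability at least $1-B^{-2}$, all these ratios lie between $B^{-C'-3}$ and $B$ in absolute value. The matrix returned in the last line then satisfies
\[
\fro{X-\Ms}\le3\sqrt N\,B^{C'+4}\,2^{-2B}\le2^{-B}.
\]
It lies in $\Mle$ by the test on $s_{k+1}$. The failure probabilities add up to less than $1/B$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AT} J.~R.~L. de Almeida and D.~J. Thouless. Stability of the Sherrington--Kirkpatrick solution of a spin glass model. \emph{J. Phys. A} 11, 1978.
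\bibitem{ALMT} D.~Amelunxen, M.~Lotz, M.~McCoy and J.~Tropp. Living on the edge: phase transitions in convex programs with random data. \emph{Inf. Inference} 3, 2014.
\bibitem{AMS} K.~Asgari, A.~Montanari and B.~Saeed. Local minima of the empirical risk in high dimension: general theorems and convex examples. Preprint, 2025.
\bibitem{AW} J.-M. Aza\"is and M.~Wschebor. \emph{Level Sets and Extrema of Random Processes and Fields}. Wiley, 2009.
\bibitem{BP} C.~Beltr\'an and L.~M. Pardo. Fast linear homotopy to find approximate zeros of polynomial systems. \emph{Found. Comput. Math.} 11, 2011.
\bibitem{CST} E.~Cand\`es, C.~Sing-Long and J.~Trzasko. Unbiased risk estimates for singular value thresholding and spectral estimators. \emph{IEEE Trans. Signal Process.} 61, 2013.
\bibitem{CRPW} V.~Chandrasekaran, B.~Recht, P.~Parrilo and A.~Willsky. The convex geometry of linear inverse problems. \emph{Found. Comput. Math.} 12, 2012.
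\bibitem{CMY} S.-N. Chow, J.~Mallet-Paret and J.~Yorke. Finding zeroes of maps: homotopy methods that are constructive with probability one. \emph{Math. Comp.} 32, 1978.
\bibitem{DS} K.~Davidson and S.~Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces I}, 2001.
\bibitem{DGHG} S.~Dong, B.~Gao, W.~Huang and K.~Gallivan. On the analysis of optimization with fixed-rank matrices: a quotient geometric view. arXiv:2203.06765, 2022.
\bibitem{DMM} D.~Donoho, A.~Maleki and A.~Montanari. Message-passing algorithms for compressed sensing. \emph{Proc. Natl. Acad. Sci.} 106, 2009.
\bibitem{ENP} Y.~Eldar, D.~Needell and Y.~Plan. Uniqueness conditions for low-rank matrix recovery. \emph{Appl. Comput. Harmon. Anal.} 33, 2012.
\bibitem{FMM} Z.~Fan, S.~Mei and A.~Montanari. TAP free energy, spin glasses and variational inference. \emph{Ann. Probab.} 49, 2021.
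\bibitem{FS} M.~Forbes and A.~Shpilka. On identity testing of tensors, low-rank recovery and compressed sensing. \emph{STOC}, 2012.
\bibitem{GD} M.~Gavish and D.~Donoho. Optimal shrinkage of singular values. \emph{IEEE Trans. Inform. Theory} 63, 2017.
\bibitem{LH} Z.~Li and M.~Huang. Scaled gradient descent for ill-conditioned low-rank matrix recovery with optimal sampling complexity. arXiv:2604.00060, 2026.
\bibitem{MP} V.~Marchenko and L.~Pastur. Distribution of eigenvalues for some sets of random matrices. \emph{Math. USSR-Sb.} 1, 1967.
\bibitem{MAS} B.~Mishra, K.~Adithya Apuroop and R.~Sepulchre. A Riemannian geometry for low-rank matrix completion. arXiv:1211.1550, 2012.
\bibitem{RSB} E.~Riegler, D.~Stotz and H.~B\"olcskei. Information-theoretic limits of matrix completion. \emph{ISIT}, 2015.
\bibitem{RG} E.~Romanov and M.~Gavish. Near-optimal matrix recovery from random linear measurements. \emph{Proc. Natl. Acad. Sci.} 115, 2018.
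\bibitem{SN} A.~Shabalin and A.~Nobel. Reconstruction of a low-rank matrix in the presence of Gaussian noise. \emph{J. Multivariate Anal.} 118, 2013.
\bibitem{Shub} M.~Shub. Complexity of Bezout's theorem VI: geodesics in the condition (number) metric. \emph{Found. Comput. Math.} 9, 2009.
\bibitem{SZ} D.~St\"oger and Y.~Zhu. Non-convex matrix sensing: breaking the quadratic rank barrier in the sample complexity. Preprint, 2024.
\bibitem{TW} J.~Tanner and K.~Wei. Normalized iterative hard thresholding for matrix completion. \emph{SIAM J. Sci. Comput.} 35, 2013.
\bibitem{TMC} T.~Tong, C.~Ma and Y.~Chi. Accelerating ill-conditioned low-rank matrix estimation via scaled gradient descent. \emph{J. Mach. Learn. Res.} 22, 2021.
\bibitem{Van} B.~Vandereycken. Low-rank matrix completion by Riemannian optimization. \emph{SIAM J. Optim.} 23, 2013.
\bibitem{WCCL} K.~Wei, J.-F. Cai, T.~Chan and S.~Leung. Guarantees of Riemannian optimization for low rank matrix recovery. \emph{SIAM J. Matrix Anal. Appl.} 37, 2016.
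\bibitem{WCXY} X.~Wu, J.-F. Cai, Z.~Xu and Z.~Yang. Rank-optimal sample complexity of Riemannian Gauss--Newton for low-rank matrix recovery. arXiv:2611.01542, 2026.
\end{thebibliography}

\end{document}
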